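\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\dy}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Change-point Localisation for Sparse and Dense Functional Data under Drifting and Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean changes in a sequence of $T$ noisy functions on $[0,1]^d$, each observed at $n\ge1$ locations, when the sampling scheme itself evolves. Each location may depend arbitrarily on the earlier ones, provided that its conditional density is bounded above and below. The means are $\beta$-H\"older, the jumps are $r$-H\"older with $r\ge\beta$, and the spacing is of order $T$. The noise has four moments, is short-range dependent and is independent of the locations. We show that, up to a power of $\log(nT)$, the minimax error for localising a jump of $\mathcal L_2$-norm $\kappa$ is the smaller of $T$ and
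\[
\frac1{\kappa^2}+\frac1{m\kappa^2}+\frac1{Tm^2\kappa^{4+d/r}},\qquad m=n\min\bigl\{1,(nT\kappa^{d/\beta})^{\max(\beta,1)}\bigr\},
\]
and that detection is possible precisely when this quantity is below $T$, up to the same factor. The upper bound has no logarithmic factor. It is attained for multiple change-points by a near-linear-time algorithm that knows the smoothness but not the jump sizes. Compared with i.i.d.\ sampling, small jumps incur a polynomial loss once $d>4r\beta/(2r-\beta)$, even if every conditional density is within $1/\log(nT)$ of uniform.
\end{abstract}

\section{Introduction}

Functional data are seldom recorded in full, and the places where they are recorded seldom stay the same. Ships change routes, sensors are moved, and surveys revisit some sites while filling gaps elsewhere. A change in where one looks can resemble a change in what is there. This paper determines how accurately a change in the signal can be dated when both are possible.

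We work with the model of \citet{mp22},
\begin{equation}\label{eq:model}
y_{t,i}=f^*_t(x_{t,i})+\xi_t(x_{t,i})+\delta_{t,i},\qquad t=1,\dots,T,\quad i=1,\dots,n,
\end{equation}
with locations $x_{t,i}\in[0,1]^d$, functional noise $\xi_t$ and measurement errors $\delta_{t,i}$. The mean $f_t^*$ differs from $f_{t+1}^*$ exactly at unknown times $\eta_1<\dots<\eta_K$, which are to be estimated. We put $\eta_0=0$ and $\eta_{K+1}=T$.

For fully observed curves, see \citet{berkes09} and \citet{aue18}. \citet{mp22} showed that consistent localisation is possible in any dimension, even with $n=1$. For jumps of supremum norm $\kappa_\infty$ their error bound is $(1+T^{d/(2r+d)}n^{-2r/(2r+d)})\kappa_\infty^{-2}$, up to logarithms. \citet{caihu24} developed tests and estimators across sampling regimes for $d=1$. In both works all locations are drawn independently from one density. That assumption does real work: it makes the unknown baseline mean cancel when two periods are compared. Without it the baseline must be removed observation by observation, and it is unclear how much information survives. Our contributions are as follows.

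$\bullet$ We determine the minimax localisation rate and detection boundary, up to a power of $\log(nT)$, under sequentially dependent sampling with bounded conditional densities. The result is for $\mathcal L_2$ jumps and spacing of order $T$, and covers all $n$, $d$ and $0<\beta\le r$. To our knowledge, no minimax theory was available for such designs.

$\bullet$ The effect of the design takes a simple form: the sampling frequency $n$ is replaced by an effective frequency $m$. This leads to a critical dimension, and above it to a different boundary between sparse and dense data.

$\bullet$ We propose functional matched bisection (FMB), which attains the rate with no logarithmic loss and adapts to each jump size.

$\bullet$ We prove the lower bound by letting a Gaussian prior depend on the locations and then reversing the conditioning. This reduces the problem to the geometry of interpolation at random points.

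Several ingredients come from earlier work. The corrected close-pair difference in Definition~\ref{def:res} is due to \citet{dmrw26} and \citet{al26}, who used it to estimate a constant variance under a rough i.i.d.\ design. \citet{hl26} use a two-scale construction for pointwise treatment effects. Priors that correlate the design with the regression function appear in \citet{kbrw24} and \citet{al26}. Our statistic is of the type introduced by \citet{ingster87}. The last term of our rate parallels the trade-off between training and test sample sizes in \citet{gp22}. Bounded conditional densities are a continuous version of the sources of \citet{sv86}.

\textbf{Notation and definition.} Write $N=nT$. For $s>0$, let $\dy{s}$ be the largest integer power of $2$ not exceeding $s$, and let $\underline s=\lceil s\rceil-1$. The class $\mathcal H^s$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\underline s$ are bounded by one, with those of order $\underline s$ being $(s-\underline s)$-H\"older with constant one. For dyadic $s$, an $s$-cube is a cell of the regular partition of $[0,1]^d$ with side $s$. Observations are indexed by single letters $a,b,e$, and $t(a)$ is the time of $a$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and the constants in Assumption~\ref{as:model}.

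\section{Functional matched bisection}

\subsection{Problem formulation}

\begin{assumption}\label{as:model}
The data follow \eqref{eq:model}. The constants $0<c_u<1<C_u$, $0<\beta\le r$, $0<c_\Delta\le1/4$ and $C_\varepsilon\ge2$ are fixed.

\noindent{\bf a.} (Locations) The locations are independent of the noise. In the lexicographic order of $(t,i)$, each location has a conditional density, given the earlier ones, with values in $[c_u,C_u]$.

\noindent{\bf b.} (Mean functions) Each $f_t^*$ is in $\mathcal H^\beta$, each jump $g_k=f^*_{\eta_k+1}-f^*_{\eta_k}$ is in $\mathcal H^r$, and $\min_k(\eta_{k+1}-\eta_k)\ge c_\Delta T$.

\noindent{\bf c.} (Noise) The variables $\varepsilon_{t,i}(x)=\xi_t(x)+\delta_{t,i}$ are centred and have finite fourth moments. Let $\Gamma_j(t_1,\dots,t_j)$ be the supremum, over indices and locations, of the absolute joint cumulant of $\varepsilon_{t_1,i_1}(x_1),\dots,\varepsilon_{t_j,i_j}(x_j)$. For all $t$ and $s$,
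\[
\sum_{t'}\Gamma_2(t,t')\le C_\varepsilon,\qquad \sum_{t',s'}\Gamma_4(t,s,t',s')\le C_\varepsilon .
\]
\end{assumption}

Part {\bf a} allows a different non-smooth density for each curve, Markov designs, and designs that remember every place sampled before. In part {\bf b}, taking $\beta<r$ describes a smooth change on a rough background. Part {\bf c} requires neither stationarity nor smooth noise paths, and it does not restrict correlation within a curve. It holds for finitely dependent curves with bounded fourth moments, and for Gaussian noise with summable $\Gamma_2$. It asks for one more moment than the physical dependence condition of \citet{mp22}.

We measure the $k$th jump by $\kappa_k=\|g_k\|_2\le1$. For $v>0$, define
\begin{equation}\label{eq:rate}
\pi(v)=\min\{1,(Nv^{d/\beta})^{\beta\vee1}\},\qquad m(v)=n\pi(v),\qquad
\rho(v)=\frac1{v^2}+\frac1{m(v)v^2}+\frac1{Tm(v)^2v^{4+d/r}} .
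\end{equation}
The function $v^2\rho(v)$ is non-increasing, and $\rho(v/2)\lesssim\rho(v)$.

\subsection{Matching-based change-point detection}

The method keeps only those observations at which the baseline can be removed with bias well below a working jump size $v\in(0,1]$. These make up a fraction of order $\pi(v)$. Given a small constant $\alpha\in(0,1)$, we use the scales
\[
H=\dy{N^{-1/d}},\qquad \ell=\dy{\alpha^{1/(\beta\wedge1)}H\pi(v)^{1/d}},\qquad h=\dy{\alpha^{1/(\beta\wedge1)}v^{1/r}} .
\]
Split each $H$-cube into $M^d$ equal subcubes. The constant $M$ is chosen so that the supremum over an $H$-cube of $|P|$, for any polynomial $P$ of degree at most $\underline\beta$, is at most twice its maximum over any set meeting all the subcubes. Such an $M$ exists by equivalence of norms on polynomials. A \emph{block} is an interval of times, identified with its observations.

\begin{definition}[Matched residuals]\label{def:res}
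An observation $a$ is \emph{matched} to a block $A$ if its $\ell$-cube, and each subcube of its $H$-cube, contains a location from $A$. Let $b$ be the first observation of $A$ in that $\ell$-cube. Let $\widehat P$ be the least squares polynomial of degree $\underline\beta$ fitted to the first observation of $A$ in each subcube. The residual of $a$ is
\[
R_a=y_a-y_b-\widehat P(x_a)+\widehat P(x_b).
\]
\end{definition}

Let $W=\dy{c_\Delta T/20}$, let $G_1,\dots,G_J$ be the $h$-cubes, and put $\mu=n(\ell/H)^d$. Take disjoint blocks $I,A,B,A'$, where $I$ has length $w\le W$ and the others have length $W$. Let $U_j$ be the sum of the residuals of the observations of $I$ in $G_j$ that are matched to $A$. Define $V_j$ in the same way from $B$ and $A'$. Our statistic is
\begin{equation}\label{eq:stat}
S_v=\frac{J}{\mu^2wW}\sum_{j=1}^JU_jV_j .
\end{equation}
No observation is multiplied by itself, so the noise variance does not have to be estimated.

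For a centre $s$ and a gap $D$, write $S_v^{s,D}(I)$ for \eqref{eq:stat} with
\[
A'=(s-D-2W,s-D-W],\quad A=(s-D-W,s-D],\quad B=(s+D+W,s+D+2W].
\]
When $I=(s+D,s+D+W]$ we omit the argument $I$.

\begin{algorithm}[ht]
\caption{Functional matched bisection (FMB).}\label{alg}
\textbf{INPUT:} Data, constants $\alpha,\tau,C_2$, and a level $\lambda\ge1$.

Set $\mathcal V=\{v=2^{-j}: j\ge0,\ \rho(2v)\le T/\lambda\}$.
\begin{enumerate}
\item Flag $s\in W\mathbb Z\cap[3W,T-3W]$ if $S_v^{s,W}>\tau v^2$ for some $v\in\mathcal V$. Keep each flagged $s$ that has no flagged point in $[s-6W,s)$.
\item For each kept $s$, set $v_*=C_2^{-1}\max\{v\in\mathcal V:S_v^{s,6W}>\tau v^2\}$ and $\widehat\eta=s$.
\item For each kept $s$ and $w=W,W/2,\dots,1$, split $(\widehat\eta-3w,\widehat\eta+3w]$ into six blocks $I$ of length $w$, and update
\[
\widehat\eta\leftarrow\widehat\eta-3w+w\,\#\{I:S_{v_*}^{s,6W}(I)\le\tau v_*^2\}.
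\]
\end{enumerate}
\textbf{OUTPUT:} The final values of $\widehat\eta$, with $\widehat\eta=s$ if the second stage is undefined.
\end{algorithm}

Algorithm~\ref{alg} evaluates $O(\log T)$ statistics, each at cost $O(N\log N)$.

\section{Main Results}

\subsection{Assumptions and theory}

\begin{assumption}[Signal-to-noise ratio]\label{as:snr}
For all $k=1,\dots,K$, we have $\rho(\kappa_k)\le T/\lambda$.
\end{assumption}

\begin{theorem}\label{thm:upper}
There are constants $\alpha,\tau,C_2,C$ with the following property. Under Assumptions~\ref{as:model} and \ref{as:snr}, for all $n\ge1$, $T\ge20/c_\Delta$ and $\lambda,z\ge1$, the output of FMB satisfies
\[
\PP\bigl\{\widehat K=K;\ |\widehat\eta_k-\eta_k|\le z\rho(\kappa_k)\text{ for all }k\bigr\}\ge1-C/\lambda-C/z .
\]
\end{theorem}

The case $K=0$ is included. For the converse, let $\mathcal P_0$ be the class of models satisfying Assumption~\ref{as:model} with $K=0$, and let $\mathcal P_1(\kappa)$ be the class with $K=1$ and $\kappa_1\ge\kappa$.

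\begin{theorem}\label{thm:lower}
There are constants $C_0,T_0$ such that the following hold for all $T\ge T_0$, $n\ge1$ and $\kappa\in(0,1]$.

\noindent{\bf a.} For every integer $1\le w\le\min\{T/4,\rho(\kappa)/\log^{C_0}(N)\}$,
\[
\inf_{\widehat\eta}\sup_{P\in\mathcal P_1(\kappa)}P(|\widehat\eta-\eta_1|\ge w/2)\ge1/4 .
\]

\noindent{\bf b.} If $\rho(\kappa)\ge T\log^{C_0}(N)$, then the two worst-case error probabilities of any test of $\mathcal P_0$ against $\mathcal P_1(\kappa)$ sum to at least $1/2$.

\noindent Both statements remain true if the noise is restricted to be Gaussian and i.i.d.\ over time, and all conditional sampling densities are restricted to lie within $1/\log(N)$ of one.
\end{theorem}

\subsection{Discussions on the rate}

\textbf{The price of an evolving design.} Let $\rho_0$ be $\rho$ with $m$ replaced by $n$. The following simple benchmark shows that the loss from $n$ to $m$ is caused by the design.

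\begin{proposition}\label{prop:iid}
Suppose in addition that the locations are i.i.d.\ from an unknown density and that the noise is independent over time. Then Theorem~\ref{thm:upper} holds, for a variant of FMB, with $\rho_0$ in place of $\rho$ throughout.
\end{proposition}

\textbf{Critical dimension.} Solving $\rho(\kappa)\asymp T$ gives the detection boundary
\[
\kappa_*\asymp T^{-1/2}+N^{-2r/(4r+d)}+N^{-\psi},\qquad \psi=\frac{1+(\beta\vee1)}{2+d/(2r)+d/(\beta\wedge1)} .
\]
The third term exceeds the second exactly when $d>d_*=4r\beta/(2r-\beta)$. If $d\le d_*$, then $m=n$ whenever $\rho(\kappa)\le T$. When $\beta=r$ we have $d_*=4r$ and
\[
\psi=\frac{4r}{4r+3d}\quad(r\le1),\qquad \psi=\frac{2r(r+1)}{4r+d+2rd}\quad(r>1).
\]

\textbf{From sparse to dense regimes.} A jump of fixed size is localised with error $O_p(1)$ for every $n$ and $d$, so sparsity affects only shrinking jumps. The boundary $\kappa_*$ is of order $T^{-1/2}$ exactly when $n\gtrsim T^{d/(4r)}+T^{1/(2\psi)-1}$. The second term is the larger one above the critical dimension.

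\textbf{Phase transitions.} Take $n=1$, $d=3$, $\beta=1/2$ and $r=2$. Then
\[
\rho(\kappa)\asymp\begin{cases}\kappa^{-2},&\kappa\ge T^{-1/6},\\ T^{-1}\kappa^{-8},&T^{-4/19}\le\kappa\le T^{-1/6},\\ T^{-3}\kappa^{-35/2},&T^{-8/35}\le\kappa\le T^{-4/19}.\end{cases}
\]
In the second regime, few observations near the change have a close match. In the third, the shape of the jump is also poorly known. Under i.i.d.\ sampling, $\rho_0(\kappa)\asymp\kappa^{-2}$ in all three.

\section{Conclusion}

Under sequentially dependent sampling, the limits of functional change-point localisation are governed by the effective frequency $m$ in \eqref{eq:rate}. Several questions remain. The two bounds differ by a power of $\log(nT)$. FMB uses the constants of Assumption~\ref{as:model}, and we have not treated short spacings or jumps measured in supremum norm. The lower bound uses dependent locations and an unknown, non-smooth noise variance. We do not claim it for the smaller models with independent locations or constant variance.

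\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et~al.(2018)]{aps18} E.~Arias-Castro, B.~Pelletier and V.~Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.}, 2018.
\bibitem[Aronow and Lopatto(2026)]{al26} P.~M.~Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem[Aue et~al.(2018)]{aue18} A.~Aue, G.~Rice and O.~S\"onmez. Detecting and dating structural breaks in functional data without dimension reduction. \emph{J. R. Stat. Soc. B}, 2018.
\bibitem[Berkes et~al.(2009)]{berkes09} I.~Berkes, R.~Gabrys, L.~Horv\'ath and P.~Kokoszka. Detecting changes in the mean of functional observations. \emph{J. R. Stat. Soc. B}, 2009.
\bibitem[Cai and Hu(2024)]{caihu24} L.~Cai and Q.~Hu. From sparse to dense functional time series: phase transitions of detecting structural breaks and beyond. arXiv:2412.20858, 2024.
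\bibitem[Dobriban et~al.(2026)]{dmrw26} E.~Dobriban, R.~Mukherjee, J.~M.~Robins and Z.~Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
\bibitem[Gerber and Polyanskiy(2022)]{gp22} P.~R.~Gerber and Y.~Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.
\bibitem[Haghtalab et~al.(2021)]{hrs21} N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem[Hou and Li(2026)]{hl26} Y.~Hou and Z.~Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
\bibitem[Ingster(1987)]{ingster87} Yu.~I.~Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.}, 1987.
\bibitem[Kennedy et~al.(2024)]{kbrw24} E.~H.~Kennedy, S.~Balakrishnan, J.~M.~Robins and L.~Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.}, 2024.
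\bibitem[Madrid Padilla et~al.(2022)]{mp22} C.~M.~Madrid Padilla, D.~Wang, Z.~Zhao and Y.~Yu. Change-point detection for sparse and dense functional data in general dimensions. arXiv:2205.09252, 2022.
\bibitem[Reingold et~al.(2004)]{rvw04} O.~Reingold, S.~Vadhan and A.~Wigderson. A note on extracting randomness from Santha--Vazirani sources. Manuscript, 2004.
\bibitem[Santha and Vazirani(1986)]{sv86} M.~Santha and U.~V.~Vazirani. Generating quasi-random sequences from semi-random sources. \emph{J. Comput. System Sci.}, 1986.
\end{thebibliography}

\appendix
\section*{Appendices}

Write $\X=(x_a)_a$ for the design. By successive conditioning, Assumption~\ref{as:model}{\bf a} implies that
\begin{equation}\label{eq:dom}
\text{any $k$ distinct locations have a joint density bounded by }C_u^k .
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}

The proof rests on the following bound, which is established in Appendix~\ref{app:dev}.

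\begin{proposition}\label{prop:dev}
Let Assumption~\ref{as:model}{\bf a} and {\bf c} hold, and let $f\in\mathcal H^\beta$, $g\in\mathcal H^r$ and $\iota\in\{0,1\}$. Suppose that the mean is $f$ on $A\cup A'$, $f+g$ on $B$, and $f+\iota g$ on $I$. Put $\gamma=\|g\|_2$ and $\bar\gamma=\gamma\vee v$. There are constants $0<c_1\le1\le C_1$ not depending on $\alpha$, and a constant $C_\alpha$ depending on $\alpha$, such that with probability at least $1-C_\alpha\rho(v)/w$,
\[
c_1\iota\gamma^2-C_1\alpha\bar\gamma^2\le S_v\le C_1\iota\gamma^2+C_1\alpha\bar\gamma^2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $\tau=c_1/2$. Let $C_2$ be a power of two with $C_1/C_2^2\le\tau/2$, and choose $\alpha$ with $4C_2^2C_1\alpha\le\tau/2$. On the event in Proposition~\ref{prop:dev}:
\begin{itemize}
\item[(i)] if $\iota=1$ and $v\le\gamma$, then $S_v>\tau v^2$;
\item[(ii)] if $v\ge C_2\gamma$, then $S_v\le\tau v^2$;
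\item[(iii)] if $\iota=0$ and $\gamma\le2C_2v$, then $S_v\le\tau v^2$.
\end{itemize}

\step1 There are $O(1)$ possible centres, and $\sum_{v\in\mathcal V}\rho(v)\lesssim T/\lambda$ because the terms decay geometrically. Hence, with probability $1-O(1/\lambda)$, (i) and (ii) hold for all $S_v^{s,W}$ and $S_v^{s,6W}$ to which the proposition applies. We work on this event. Assumption~\ref{as:snr} gives $\dy{\kappa_k}\in\mathcal V$.

By (ii) with $g=0$, each flagged centre is at distance less than $3W$ from a change-point. By (i), each centre within $W$ of a change-point is flagged. The spacing is at least $20W$, so exactly one centre $s$ is kept for each $\eta_k$, and $\widehat K=K$.

\step2 For this $s$, the blocks defining $S_v^{s,6W}$ lie in the two segments adjacent to $\eta_k$, on the correct sides. By (i) and (ii), $\kappa_k/(2C_2)<v_*<\kappa_k$. Thus $(s,v_*)$ belongs to a deterministic set of size $O(1)$, and $\rho(v_*)\lesssim\rho(\kappa_k)$.

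\step3 We may assume $z\ge4$. Put $w_0=\min\{W,\dy{z\rho(\kappa_k)/4}\}\ge1$. Every block examined in the third stage lies in $(s-6W,s+6W]$.

For each dyadic $w\in[w_0,W]$, consider the blocks $(jw,(j+1)w]$ in that range which are within $6w$ of $\eta_k$ and lie on one side of it. There are $O(1)$ of them. By (i), (iii) and a union bound, all are classified correctly, for all possible $(s,v_*)$, except with probability
\[
O\Bigl(\sum_w\rho(\kappa_k)/w\Bigr)=O(\rho(\kappa_k)/w_0)=O(1/z+1/\lambda).
\]
Suppose that $|\widehat\eta-\eta_k|<3w$ before the round of width $w\ge w_0$, as is the case initially. At most one of the six blocks straddles $\eta_k$, so $|\widehat\eta-\eta_k|<w$ after the round. By induction this holds for $w=w_0$. The later rounds move $\widehat\eta$ by less than $3w_0$ in total. The final error is therefore less than $4w_0\le z\rho(\kappa_k)$. A union bound over the $K\le1/c_\Delta$ change-points completes the proof.
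\end{proof}

\section{Deviation bounds related to matching}\label{app:dev}

In this section $\lesssim_\alpha$ allows dependence on $\alpha$, and $\overline\phi=J^{-1}\sum_j\phi_j$. We may assume $\rho(v)\le w$, so that $W^{-1}\le v^2$. Since $\mu\asymp_\alpha m(v)$ and $J\asymp_\alpha v^{-d/r}$,
\begin{equation}\label{eq:conv}
1+\frac1\mu+\frac{J}{\mu^2W}\lesssim_\alpha v^2\rho(v),\qquad \frac1W+\frac J{\mu^2W}\lesssim_\alpha v^4\rho(v).
\end{equation}
Let $X_j$ and $Y_j$ be the numbers of terms in $U_j$ and $V_j$, and put $\mathcal M(\phi)=J(\mu^2wW)^{-1}\sum_j\phi_jX_jY_j$.

\begin{lemma}\label{lem:count}
For deterministic $0\le\phi_j\lesssim1$, with probability at least $1-C_\alpha\rho(v)/w$,
\[
c\overline\phi-\alpha v^2\le\mathcal M(\phi)\le C\overline\phi+\alpha v^2 .
\]
\end{lemma}

\begin{proof}
We use a Poisson form of rejection sampling; compare the coupling of \citet{hrs21}. Give each of the four blocks an independent unit-rate Poisson process on $\mathbb R_+\times[0,1]^d\times[0,C_u]$. Scan its points $(s,x,u)$ in increasing $s$, and accept $x$ as the next location if $u$ is below the current conditional density at $x$. This generates the correct law, and acceptances occur at rate one.

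By Chebyshev's inequality, a block of $k$ observations is completed at a time in $[k/2,2k]$, except with probability $O(1/k)=O(1/w)$. It then contains a homogeneous Poisson process of intensity $c_uk/2$ and is contained in one of intensity $2C_uk$. These processes are independent across blocks. Since $\mathcal M(\phi)$ cannot decrease when points are added, it suffices to treat independent Poisson processes with intensities of order $nw$ for $I$ and of order $N$ for the other blocks.

Let $\chi(x)$ indicate that a point at $x$ would be matched to $A$. Then $\E\chi(x)\asymp(\ell/H)^d$, where the lower bound uses Harris's inequality for increasing events. Hence $\E X_j\asymp\mu w/J$ and $\E Y_j\asymp\mu W/J$, so that $\E\mathcal M(\phi)\asymp\overline\phi$.

The covariance of $\chi(x)$ and $\chi(x')$ vanishes if $x,x'$ lie in different $H$-cubes. It is $O((\ell/H)^{2d})$ if they lie in different $\ell$-cubes, and it is always $O((\ell/H)^d)$. Therefore
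\[
\sum_{j'}|\mathrm{Cov}(X_j,X_{j'})|\lesssim\E X_j+(nw)^2h^dH^d(\ell/H)^{2d}\lesssim\mu w/J,
\]
and similarly for $Y$. As $X$ and $Y$ are independent,
\[
\Var\Bigl(\sum_j\phi_jX_jY_j\Bigr)\lesssim\sum_j\phi_j^2\cdot\frac{\mu w}J\cdot\frac{\mu W}J\Bigl(1+\frac{\mu W}J\Bigr).
\]
By \eqref{eq:conv}, $\Var\mathcal M(\phi)\lesssim_\alpha\overline\phi\,v^2\rho(v)/w$. Apply Chebyshev's inequality with deviation $\E\mathcal M(\phi)/2+\alpha v^2$, whose square is at least $c\alpha v^2\overline\phi$.
\end{proof}

Let $X_{jt}$ count the triples $(a,b,e)$ with the following properties: $a\in I$ lies in $G_j$, $b\in A$ lies in the $\ell$-cube of $a$, $e\in A\cup\{a\}$ lies in the $H$-cube of $a$, and $t(e)=t$. Define $Y_{js}$ likewise from $B$ and $A'$. Put $q_t=\mu$ for $t\in I$, $q_t=\mu w/W$ for $t\in A$, and $q'_s=\mu$ for $s\in B\cup A'$. A subscript $\bullet$ denotes summation over time, so that $q_\bullet=2\mu w$ and $q'_\bullet=2\mu W$.

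\begin{lemma}\label{lem:mom}
For deterministic $\phi_j\ge0$, and for $t,s$ that are times or $\bullet$,
\[
\E\sum_jX_{jt}Y_{js}\lesssim\frac{q_tq'_s}J,\qquad
\E\Bigl(\sum_j\phi_jX_{jt}Y_{js}\Bigr)^2\lesssim\overline{\phi^2}\,\frac{q_tq'_s}{J^2}\,(q_tq'_s+q_t+q'_s+J).
\]
\end{lemma}

\begin{proof}
Each term of the expanded sums is non-negative and involves at most twelve locations. By \eqref{eq:dom} we may therefore take the locations i.i.d.\ uniform. Then $X$ and $Y$ are independent, and direct counting gives $\E X_{jt}\lesssim q_t/J$ and $\E Y_{js}\lesssim q'_s/J$. This proves the first bound.

Pairs of triples with no common observation contribute $O(q_t^2/J^2)$ to $\E X_{jt}X_{j't}$. Let $D_{jj'}$ be the contribution of the other pairs. In such a pair the second triple lies in the $H$-cube of the first. Given the first triple, the number of points in that cube has a bounded third moment, because $NH^d\le1$. So the symmetric matrix $D$ has row sums $O(q_t/J)$. The same holds for $Y$, with a matrix $D'$ and with $q'_s$. The second moment is at most a constant times
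\[
\sum_{j,j'}\phi_j\phi_{j'}\bigl(q_t^2/J^2+D_{jj'}\bigr)\bigl(q_s'^2/J^2+D'_{jj'}\bigr).
\]
Using $2\phi_j\phi_{j'}\le\phi_j^2+\phi_{j'}^2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
\step1 We bound the approximation errors. By the choice of $M$, the least squares map is bounded from the maximum norm on the nodes to the supremum norm on the $H$-cube. Hence the coefficients of the responses in $R_a$ have bounded $\ell_1$-norm.

Let $P_f$ be the fit to $f$. If $\beta\le1$, then $P_f$ is constant. If $\beta>1$, subtracting a Taylor polynomial shows that $|\nabla(f-P_f)|\lesssim H^{\beta-1}$ on the cube. In either case, for a matched $a\in I$,
\[
|\E(R_a\mid\X)-\iota g(x_a)|\lesssim H^\beta(\ell/H)^{\beta\wedge1}\lesssim\alpha v,
\]
and the same holds on $B$ with $\iota=1$.

Let $g_j$ be the value of $g$ at the centre of $G_j$, and let $o_j$ be the oscillation of $g$ on $G_j$ plus $C\alpha v$. We argue as in \citet{aps18}. On the $\dy{v^{1/r}}$-cube $Q$ containing $G_j$, write $g$ as a Taylor polynomial $P$ plus a remainder. The remainder is $O(v)$ and has oscillation $O(\alpha v)$ on $G_j$. By equivalence of norms, the oscillation of $P$ on $G_j$ is at most $C\alpha(|Q|^{-1}\int_QP^2)^{1/2}$. Averaging over $j$ gives
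\[
\overline{o^2}\lesssim\alpha^2\bar\gamma^2,\qquad |\overline{g^2}-\gamma^2|\lesssim\alpha\bar\gamma^2 .
\]

\step2 Write $U_j=U_j^0+U_j^1$ with $U_j^0=\E(U_j\mid\X)$, and split $V_j$ likewise. Let $S^{kl}$ be \eqref{eq:stat} computed from $U^k$ and $V^l$. By Step 1, $|U_j^0-\iota g_jX_j|\le o_jX_j$ and $|V_j^0-g_jY_j|\le o_jY_j$. Hence
\[
|S^{00}-\iota\mathcal M(g^2)|\le\mathcal M(2|g|o+o^2).
\]
By Lemma~\ref{lem:count}, $S^{00}$ satisfies the required bounds with the required probability.

\step3 It remains to control the noise terms. Write $\varepsilon_e$ for the noise in observation $e$. For coefficients determined by $\X$, let $\bar c_t$ and $\bar c_{ts}$ be the sums of $|c_e|$ and $|c_{ee'}|$ over the observations at the indicated times. Assumption~\ref{as:model}{\bf c} and Schur's test give
\[
\Var\Bigl(\sum c_e\varepsilon_e\Bigm|\X\Bigr)\lesssim\sum_t\bar c_t^2,\qquad
\Var\Bigl(\sum c_{ee'}\varepsilon_e\varepsilon_{e'}\Bigm|\X\Bigr)\lesssim\sum_{t,s}\bar c_{ts}^2 .
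\]
For the second bound the kernel is $\Gamma_2(t,t')\Gamma_2(s,s')+\Gamma_2(t,s')\Gamma_2(s,t')+\Gamma_4(t,s,t',s')$.

The coefficients of $U_j^1$ at time $t$ have total absolute value $O(X_{jt})$. Also $|V_j^0|\le(|g_j|+o_j)Y_{j\bullet}$. The same statements hold with $U$ and $V$ exchanged. Lemma~\ref{lem:mom} and \eqref{eq:conv} now yield
\begin{align*}
\E(S^{10})^2+\E(S^{01})^2&\lesssim\bar\gamma^2\,\frac{\mu^2W+\mu W+J}{\mu^2wW}\lesssim_\alpha\bar\gamma^2v^2\rho(v)/w,\\
\E\Var(S^{11}\mid\X)&\lesssim\frac{\mu^2+J}{\mu^2wW}\lesssim_\alpha v^4\rho(v)/w,\\
\E|\E(S^{11}\mid\X)|&\lesssim\frac1{\mu^2wW}\sum_{t,s}q_tq'_s\Gamma_2(t,s)\lesssim\frac1W\le v^2\rho(v)/w .
\end{align*}
By the inequalities of Markov and Chebyshev, $|S_v-S^{00}|\le\alpha\bar\gamma^2$ except with probability $C_\alpha\rho(v)/w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Let $u$ be the common density and put $Z_{tj}=n^{-1}\sum_iy_{t,i}1\{x_{t,i}\in G_j\}$. Replace \eqref{eq:stat} by $S_v=J(\bar Z_I-\bar Z_A)^\top(\bar Z_B-\bar Z_{A'})$, where the bars denote block averages.

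The mean is $\iota J\sum_j(\int_{G_j}gu)^2$, which satisfies the bounds of Proposition~\ref{prop:dev} by Step 1 above. Moreover $|\mathrm{Cov}(Z_{tj},Z_{tj'})|\lesssim J^{-2}+1\{j=j'\}/(nJ)$. This covariance matrix has operator norm $O(1/J)$ and squared Frobenius norm $O(J^{-2}+n^{-2}J^{-1})$. By independence,
\[
\Var S_v\lesssim\gamma^2/w+(1+J/n^2)/(wW).
\]
Chebyshev's inequality gives Proposition~\ref{prop:dev} with $\rho_0$, and the proof of Theorem~\ref{thm:upper} applies unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\Lambda=\log N$, $\pi=\pi(\kappa)$ and $m=m(\kappa)$. All $o(1)$ terms are uniform as $N\to\infty$. The exponents in factors $\Lambda^{O(1)}$ do not depend on $C_0$, which is chosen last.

\begin{proposition}\label{prop:two}
Let $\kappa\le1$, and let $\mathcal T_0\subset\mathcal T_1$ be sets of times with $1\le w=|\mathcal T_1\setminus\mathcal T_0|\le\rho(\kappa)/\Lambda^{C_0}$. For $\iota=0,1$ there is a prior on models with
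\[
f_t^*=f+g1\{t\in\mathcal T_\iota\},\qquad f,f+g\in\mathcal H^\beta,\quad g\in\mathcal H^r,\quad\|g\|_2\ge\kappa,
\]
such that the two mixture laws of the data are at total variation distance $o(1)$. For large $N$, these models satisfy Assumption~\ref{as:model}{\bf a} and {\bf c}, and the restrictions in the last sentence of Theorem~\ref{thm:lower}.
\end{proposition}

Theorem~\ref{thm:lower} follows by Le Cam's two-point argument. Take $\mathcal T_1=(\lfloor T/2\rfloor,T]$, with $\mathcal T_0=(\lfloor T/2\rfloor+w,T]$ for part {\bf a} and $\mathcal T_0=\varnothing$ for part {\bf b}.

We now prove the proposition. Under hypothesis $\iota$, observation $a$ has the \emph{label} $1\{t(a)\in\mathcal T_\iota\}$, and $\Pi_\iota$ denotes the diagonal matrix of labels. The $nw$ observations whose labels differ between the hypotheses form the \emph{window}.

\step1 \emph{The parametric term.} Take $f=0$, $g\equiv\kappa$, uniform locations, no measurement error, and $\xi_t$ constant in $x$ and standard normal. The Kullback--Leibler divergence is $w\kappa^2/2$. This settles the case where $\kappa^{-2}$ is the largest term of $\rho(\kappa)$, and also the case $\kappa<1/N$.

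Since $\Lambda^{C_0}\le\rho(\kappa)\le3\kappa^{-C}$, we may assume from now on that
\begin{equation}\label{eq:range}
N^{-1}\le\kappa\le\Lambda^{-20},\qquad \min\{wm\kappa^2,\ wTm^2\kappa^{4+d/r}\}\le3\Lambda^{-C_0}.
\end{equation}

\step2 \emph{Atoms and pinned points.} Keep $H=\dy{N^{-1/d}}$, and redefine the other scales by
\[
\nu=\Lambda\kappa,\quad\theta=\Lambda^8\kappa,\quad h=\dy{(\Lambda^{12}\kappa)^{1/r}},\quad \ell=H(\Lambda^3\theta/H^\beta)^{1/(\beta\wedge1)},\quad p=N\ell^d .
\]
If $\pi<1$, then $p\asymp\Lambda^{11d/(\beta\wedge1)}\pi$.

Fix a smooth $\chi\ge0$ supported in $(-1,1)^d$ whose integer translates sum to one. For $k\in\mathbb Z^d$, the $d+1$ \emph{atoms} of scale $s$ are $\chi(x/s-k)$ and its products with the coordinates of $x/s-k$. Their \emph{carrier} is $s(k+[-1,1]^d)$. We keep the atoms whose carriers meet $[0,1]^d$. The \emph{jump atoms} are $\nu$ times the atoms of scale $h$, and their carriers are called \emph{cells}. The \emph{baseline atoms} are $\Lambda^{-3}s^\beta$ times the atoms of scale $s$, for all dyadic $s\in[N^{-4-1/(\beta\wedge1)},H]$. The number of atoms is polynomial in $N$. Let $\Psi$ and $\Phi$ be the matrices of values of the jump and baseline atoms at the design points.

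If all coefficients are at most $2\Lambda$ in absolute value, a sum of jump atoms has $r$-H\"older norm $O(\Lambda\nu h^{-r})=o(1)$. A sum of baseline atoms has $\beta$-H\"older norm $O(\Lambda^{-1})$, because there are $O(\Lambda)$ scales.

We identify a combination $\phi$ of baseline atoms with its coefficient vector. For a finite set $S$, let
\[
\sigma(x\mid S)=\max\{\phi(x):\ \phi=0\text{ on }S,\ \|\phi\|_1\le1\},\qquad \mathcal B(S)=\{x:\sigma(x\mid S)<\theta\},
\]
where $\phi$ uses only atoms whose carriers contain $x$. Only the points of $S$ within $2\sqrt dH$ of $x$ affect $\sigma(x\mid S)$.

Call $a$ \emph{pinned} if $x_a\in\mathcal B(\X\setminus\{x_a\})$, and \emph{free} otherwise. For a free $a$, rescaling the maximiser of least Euclidean norm gives a function $\phi_a$ with $\|\phi_a\|_1\le1/\theta$ that equals one at $x_a$ and zero at all other design points. Let $\Pi_*$ be the coordinate projection onto the pinned observations.

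Let $\Omega$ be the set of designs that have at most $\Lambda$ points in each $H$-cube and all pairwise distances at least $N^{-3}$. By \eqref{eq:dom}, every law satisfying Assumption~\ref{as:model}{\bf a} has
\begin{equation}\label{eq:omega}
\PP(\Omega^c)\lesssim N(eC_u/\Lambda)^\Lambda+N^{2-3d}=o(1).
\end{equation}

We say that we are in the \emph{main case} if
\begin{equation}\label{eq:main}
\pi\le\Lambda^{-1-11d/(\beta\wedge1)},\qquad d\ge2\beta,\qquad\text{and}\quad d\ge4\beta\ \text{ if }h\le H .
\end{equation}
Append to $\Psi$ two zero columns for each cell; we call them \emph{spare} columns. The next lemma is proved in Appendix~\ref{app:geo}.

\begin{lemma}\label{lem:cancel}
Assume \eqref{eq:main}. For $\X\in\Omega$ there are matrices $\mathsf C_\iota(\X)$, and a set of \emph{unresolved} cells depending only on the unordered locations, with the following properties.

\noindent{\bf a.} Let $\Psi_*$ consist of the columns of $\Psi$ belonging to unresolved cells. Then
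\[
(\Pi_\iota\Psi-\Phi\mathsf C_\iota)(\Pi_\iota\Psi-\Phi\mathsf C_\iota)^\top=\mathsf D_\iota+\mathsf S+\Pi_\iota\Pi_*\Psi_*\Psi_*^\top\Pi_*\Pi_\iota ,
\]
where $\mathsf D_\iota$ is diagonal with entries $O(\Lambda^{-10})$ and $\mathsf S$ does not depend on $\iota$.

\noindent{\bf b.} Each row of $\mathsf C_\iota$ has $\ell_1$-norm $O(\Lambda^{-5})$. If two designs in $\Omega$ differ in $k$ locations, then their matrices $\mathsf C_\iota$ differ by $O(k\Lambda^{-5})$ in entrywise $\ell_1$-norm, and their matrices $\mathsf D_\iota$ differ in $O(k\Lambda)$ entries.

\noindent{\bf c.} Let $P_G$ be the number of pinned points in the cell $G$. For i.i.d.\ uniform locations,
\[
\PP(a\text{ is pinned})\lesssim p,\qquad \E\Bigl(1_\Omega\sum_{G\text{ unresolved}}P_G^2\Bigr)\lesssim\Lambda^2p^2N^2h^d .
\]
\end{lemma}

\step3 \emph{A prior that depends on the design.} Assume the main case. Let $\delta_{t,i}$ be i.i.d.\ standard normal. Let $\xi_t$ be constant on each $\dy{N^{-4}}$-cube $Q$. Its values are independent centred normals, independent of the $\delta_{t,i}$, with variance $\Lambda^{-3}(2\Lambda+\mathbf v_Q)_+$. Let $g$ and $f$ have coefficient vectors $\zeta$ and $\mathbf f$. The parameter is $\mathbf p=(\zeta,\mathbf f,\mathbf v)$.

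Define an auxiliary law $\mathbb Q_\iota$ as follows. Draw $\X$ uniformly, and draw independent standard normal vectors $\zeta,\mathbf f^0,\mathbf v^0$. Set
\[
\mathbf f=\mathbf f^0-\mathsf C_\iota(\X)\zeta,\qquad \mathbf v=\mathbf v^0-\mathbf d_\iota(\X),\qquad (\mathbf d_\iota)_Q=\Lambda^3\sum_{a:x_a\in Q}(\mathsf D_\iota)_{aa},
\]
with both corrections equal to zero off $\Omega$. Then generate the responses from \eqref{eq:model}.

Condition on $\X\in\Omega$ and on $\mathbf v^0$ with $\|\mathbf v^0\|_\infty\le\Lambda$. The locations lie in distinct cubes $Q$, and the positive part is inactive. The response vector is therefore centred Gaussian with covariance $\Sigma_\iota\succeq I$, in which the shift of $\mathbf v$ cancels $\mathsf D_\iota$. The symmetrised Kullback--Leibler divergence is at most $\|\Sigma_1-\Sigma_0\|_F^2/2$.

By Lemma~\ref{lem:cancel}{\bf a}, the entries of $\Sigma_1-\Sigma_0$ are $O(\nu^2)$. They vanish except at pairs of pinned points in a common unresolved cell, at least one of which is in the window. By exchangeability of the locations, Lemma~\ref{lem:cancel}{\bf c} and Pinsker's inequality, the two laws of the data satisfy
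\begin{equation}\label{eq:tv3}
\mathrm{TV}^2\lesssim\nu^4\,\frac wT\,\Lambda^2p^2N^2h^d+o(1)\le\Lambda^{O(1)}wTm^2\kappa^{4+d/r}+o(1).
\end{equation}

\step4 \emph{Reversing the conditioning.} We show that $\mathbb Q_\iota$ is within $o(1)$ of a mixture of admissible models. This is in the spirit of the observation of \citet{rvw04} that nearly uniform laws are Santha--Vazirani sources.

Let $\Theta=\{\|\mathbf p\|_\infty\le2\Lambda,\ \|g\|_2\ge\kappa\}$. On $\Theta$ the smoothness and noise conditions hold. The variable $\|g\|_2^2$ is a Gaussian quadratic form whose eigenvalues $\lambda_j$ sum to at least $2^{-d}\nu^2$. Hence
\[
\mathbb Q_\iota(\|g\|_2<\kappa)\le e\,\E e^{-\|g\|_2^2/\kappa^2}=e\prod_j(1+2\lambda_j/\kappa^2)^{-1/2}\lesssim\kappa/\nu=o(1).
\]
Together with Gaussian tail bounds, Lemma~\ref{lem:cancel} and \eqref{eq:omega}, this gives $\mathbb Q_\iota(\Theta\times\Omega)=1-o(1)$.

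Up to a constant, the conditional log-density of $\mathbf p$ given $\X$ is
\[
L_{\mathbf p}(\X)=-\tfrac12|\zeta|^2-\tfrac12|\mathbf f+\mathsf C_\iota(\X)\zeta|^2-\tfrac12|\mathbf v+\mathbf d_\iota(\X)|^2 .
\]
Let $\mathbf p\in\Theta$, and let $\X,\X'\in\Omega$ differ in $k(\X,\X')$ locations. By Lemma~\ref{lem:cancel}, the second term changes by $O(k\Lambda^{-3})$ and the third by $O(k\Lambda^{-5})$. So $|L_{\mathbf p}(\X)-L_{\mathbf p}(\X')|\le\Lambda^{-2}k(\X,\X')$ for large $N$. The McShane extension
\[
\widetilde L_{\mathbf p}(\X)=\inf_{\X'\in\Omega}\{L_{\mathbf p}(\X')+\Lambda^{-2}k(\X,\X')\}
\]
is universally measurable, agrees with $L_{\mathbf p}$ on $\Omega$, and satisfies the same Lipschitz bound everywhere.

Let $\mathbb U_{\mathbf p}$ be the law of the design with density proportional to $\exp\widetilde L_{\mathbf p}$. Changing one location changes this density by a factor of at most $\exp(\Lambda^{-2})$. This remains true after the later locations are integrated out. Thus every sequential conditional density lies between $\exp(-\Lambda^{-2})$ and $\exp(\Lambda^{-2})$, as required.

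Now draw $\mathbf p$ from its marginal under $\mathbb Q_\iota(\cdot\mid\Theta\times\Omega)$, and then draw $\X$ from $\mathbb U_{\mathbf p}$. This is a mixture of admissible models. Under $\mathbb Q_\iota(\cdot\mid\Theta\times\Omega)$, Bayes' rule shows that $\X$ given $\mathbf p$ has law $\mathbb U_{\mathbf p}(\cdot\mid\Omega)$. By \eqref{eq:omega}, this differs from $\mathbb U_{\mathbf p}$ by $o(1)$ in total variation, uniformly in $\mathbf p$. The mixture is therefore within $o(1)$ of $\mathbb Q_\iota$, and \eqref{eq:tv3} holds for the two mixtures.

\step5 \emph{A constant jump.} Still in the main case, take $g\equiv\kappa$, $\xi_t=0$ and $\mathbf f=\mathbf f^0-\kappa\sum_a\phi_a$, where the sum is over the free observations with label one. On $\Omega$, each atom occurs in $O(\Lambda)$ of the $\phi_a$, and moving $k$ locations affects $O(k\Lambda)$ of them. Since $\kappa/\theta=\Lambda^{-8}$, Step 4 applies with $\mathbf p=\mathbf f$.

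Given $\X\in\Omega$, the two Gaussian laws have the same covariance, which is at least $I$. Their means differ by $\kappa$ at the pinned window points and agree elsewhere. Lemma~\ref{lem:cancel}{\bf c} gives
\begin{equation}\label{eq:tv2}
\mathrm{TV}^2\lesssim\kappa^2nwp+o(1)\le\Lambda^{O(1)}wm\kappa^2+o(1).
\end{equation}
By \eqref{eq:range}, one of \eqref{eq:tv3} and \eqref{eq:tv2} is $o(1)$ when $C_0$ is large.

\step6 \emph{The remaining cases.} Repeat Steps 3 to 5 with no correction to $\mathbf f$. In Step 3, let $\mathsf D_\iota$ be the diagonal of $\Pi_\iota\Psi\Psi^\top\Pi_\iota$. Its entries are $O(\nu^2)$ and change only at moved locations, so Step 4 applies. The matrix $\Sigma_1-\Sigma_0$ is now supported on pairs of distinct points in a common cell, one of them in the window. There are $O(nwNh^d)$ such pairs in expectation. We obtain \eqref{eq:tv3} and \eqref{eq:tv2} with $p=1$ and with $n$ in place of $m$.

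If the first condition in \eqref{eq:main} fails, then $n\le\Lambda^{O(1)}m$ and we conclude as before. Otherwise $\kappa<N^{-\beta/d}$. If $d<2\beta$, then $N^2\kappa^4\le N^{-c}$. If $h\le H$ and $d<4\beta$, then $\kappa^{d/r}\lesssim1/N$ and $N\kappa^4\le N^{-c}$. In both cases $wTn^2\kappa^{4+d/r}\lesssim N^{-c}$, so the bound \eqref{eq:tv3} is $o(1)$. This proves Proposition~\ref{prop:two}. \qed

\section{Additional Technical Results}\label{app:geo}

We prove Lemma~\ref{lem:cancel}, using the notation of Appendix~\ref{app:lower} and assuming \eqref{eq:main}. Put $\beta'=(\beta-1)_+$, $\omega(x)=\max\{1,H/|x|\}$ and $\varrho=h/H$. We have $(\Lambda^3\theta)^{1/\beta}=o(h\wedge H)$ and $\ell\ge N^{-1/(\beta\wedge1)}$.

We shall repeatedly \emph{localise} an affine function $L$ to a set $E$ of diameter $O(s)$. This means multiplying $L$ by the sum of the $\chi(\cdot/s-k)$ whose carriers meet $E$. The result equals $L$ on $E$. It vanishes at the zeros of $L$ and at distance $2\sqrt ds$ or more from $E$. It is a combination of atoms of scale $s$ with coefficient $\ell_1$-norm $O(\sup_E|L|+s|\nabla L|)$.

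\subsection{The geometry of pinned points}

\begin{lemma}\label{lem:box}
Let $S$ have more than $d$ points, in general position, and let $x\in\mathcal B(S)$. Let $z$ be the point of $S$ nearest to $x$, and list the other points as $z_1,z_2,\dots$ by distance from $z$. Then $|x-z|\le h$ and
\[
\dist\bigl(x,\mathrm{aff}\{z,z_1,\dots,z_{j-1}\}\bigr)\lesssim\ell\,\omega(z_j-z)^{\beta'},\qquad j=1,\dots,d .
\]
In particular, $x$ lies in a box centred at $z$ and determined by $S$, with first axis along $z_1-z$ and with $j$th side $O(\ell\omega(z_j-z)^{\beta'})$.
\end{lemma}

\begin{proof}
Put $u=|x-z|$. Since $\ell\le(\Lambda^3\theta)^{1/\beta}$, we may assume $u>\ell$. Localising the constant one to $\{x\}$ at a scale $c(u\wedge H)$ gives $\sigma(x\mid S)\gtrsim\Lambda^{-3}(u\wedge H)^\beta$. Hence $u^\beta\lesssim\Lambda^3\theta$. This proves $u\le h$, and it proves the whole lemma when $\beta\le1$.

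Let $\beta>1$ and $s=H\wedge|z_j-z|$, and let $u_j\le u$ be the distance to be bounded. The claim is that $u_j\lesssim\Lambda^3\theta s^{1-\beta}$. If $s\le2u$, this follows from $u\lesssim\Lambda^3\theta u^{1-\beta}$. Otherwise $z_j,z_{j+1},\dots$ are at distance at least $s/2$ from $x$. Take an affine $L$ with unit gradient that vanishes at $z,z_1,\dots,z_{j-1}$ and has $L(x)=u_j$. Localising it to $\{x\}$ at scale $cs$ gives $\theta>\sigma(x\mid S)\gtrsim\Lambda^{-3}s^{\beta-1}u_j$.

The box is obtained by applying Gram--Schmidt to $z_1-z,\dots,z_d-z$.
\end{proof}

Two distinct observations $a,b$ in a cell form a \emph{blocked pair} if both $x_a$ and $x_b$ lie in $\mathcal B(\X\setminus\{x_a,x_b\})$. Let $B_G$ be the number of ordered blocked pairs in $G$. Two pinned points of $G$ more than $2\sqrt dH$ apart form a blocked pair. On $\Omega$ we therefore have $P_G^2\le B_G+C\Lambda P_G$, and so
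\begin{equation}\label{eq:PB}
P_G^2\lesssim B_G+\Lambda^2 .
\end{equation}

\begin{lemma}\label{lem:pivot}
Let $\X\in\Omega$, and let $G$ have $B_G=0$ and $P_G\ge1$. There is a pinned $a$ in $G$ with the following property. For every other pinned $b$ in $G$, some $\phi_b$ with $\|\phi_b\|_1\le3/\theta$ equals one at $x_b$ and vanishes on $\X\setminus\{x_a,x_b\}$. It uses only atoms whose carriers contain a pinned point of $G$.
\end{lemma}

\begin{proof}
Define $\sigma'$ as $\sigma$, but allowing all the atoms just described. Then $\sigma'\ge\sigma$ at the pinned points of $G$. Put $\sigma'_b=\sigma'(x_b\mid\X\setminus\{x_b\})$, which is positive on $\Omega$ because of the finest scale. Let $a$ be the first pinned point of $G$ minimising $\sigma'_a$.

Fix $b$, put $S=\X\setminus\{x_a,x_b\}$, and suppose that $\sigma'(x_b\mid S)<\theta/3$. Since the pair is not blocked, some $\phi$ with $\|\phi\|_1\le1$ vanishes on $S$ and has $\phi(x_a)\ge\theta$. Let $\phi'$ attain $\sigma'_b$. Both $|\phi(x_b)|$ and $\sigma'_b$ are less than $\theta/3$.

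The function $\sigma'_b\phi-\phi(x_b)\phi'$ vanishes on $\X\setminus\{x_a\}$, has norm less than $2\theta/3$, and is at least $\sigma'_b\theta$ at $x_a$. Thus $\sigma'_a>\sigma'_b$, a contradiction. Hence $\sigma'(x_b\mid S)\ge\theta/3$, and we rescale the maximiser of least Euclidean norm.
\end{proof}

When $h\le H$ and $\beta>1$, nearly collinear sets of four points produce too many blocked pairs, and they need separate treatment. In this case, call a set $\mathcal Q$ of four design points a \emph{quadruple} if its diameter is at most $2\sqrt dh$ and its distance from the other points exceeds $10\sqrt dh$. Let $s_{\mathcal Q}\ge h$ be the largest dyadic $s\le H$ for which that distance is at least $2\sqrt ds$. Put
\[
\vartheta=\Lambda^3\theta s_{\mathcal Q}^{1-\beta}/h=(\ell/h)(H/s_{\mathcal Q})^{\beta'} .
\]
An ordered pair $z,z'\in\mathcal Q$ defines bounded coordinates $u_a=(x_a-z)^\top(z'-z)/(h|z'-z|)$. Call $\mathcal Q$ \emph{regular} if, for some such pair, each of the three splits of $\mathcal Q$ into $\{a,a'\}$ and $\{b,b'\}$ satisfies
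\begin{equation}\label{eq:gap}
\max\{|u_a+u_{a'}-u_b-u_{b'}|,\ |u_au_{a'}-u_bu_{b'}|\}\ge\vartheta .
\end{equation}
We use the first pair that works. For other values of $h$ and $\beta$ there are no quadruples.

A cell is \emph{unresolved} if it has a blocked pair and, in case $h\le H$, it also contains at least four points and meets no regular quadruple.

\begin{proof}[Proof of Lemma~\ref{lem:cancel}{\bf c}]
By Lemma~\ref{lem:box}, the box at $z$ has volume at most $C\ell^d\prod_{y\in S\setminus\{z\}}\omega(y-z)^{\beta'}$. For fixed $z,z'$ and at most $N$ independent uniform points $y$, put $\mathcal W=\prod_y\{\omega(y-z)\vee\omega(y-z')\}^{\beta'}$. Then
\begin{equation}\label{eq:W}
\E\mathcal W^j\le(1+CH^d)^N\lesssim1\qquad\text{whenever }j\beta'<d .
\end{equation}
By \eqref{eq:main}, this covers $j\le2$, and also $j\le4$ if $h\le H$. Summing the volumes of the boxes gives $\PP(a\text{ is pinned})\lesssim N\ell^d=p$.

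Let $G^+$ be the ball of radius $12\sqrt dh$ concentric with $G$. Only boxes centred in $G^+$ are needed to cover $\mathcal B(S)\cap G$. There are $O(h^{-d})$ cells and $\varrho^{2d}\asymp N^2h^{2d}$. By \eqref{eq:PB}, it suffices to show that $\E(B_G1\{G\text{ unresolved}\})\lesssim p^2\varrho^{2d}$. Below, $S$ consists of $N-2$ uniform points.

\step1 Suppose that $h>H$. Expand the square of the total volume of the boxes, and separate equal centres from distinct ones. By \eqref{eq:W},
\[
\E B_G\le N^2\E\vol(\mathcal B(S)\cap G)^2\lesssim p^2\Bigl\{Nh^d+N^2\iint_{G^+\times G^+}\omega(z-z')^{2\beta'}\,dz\,dz'\Bigr\}\lesssim p^2\varrho^{2d}.
\]

\step2 Suppose that $h\le H$, and require $G^+$ to contain at least $j\in\{4,5\}$ design points. Then it contains at least $j-2$ points of $S$. In the expansion above, sum also over the choices of enough further points of $S\cap G^+$ to make $j-2$ together with the centres.

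The first centre contributes a factor $O(\varrho^d)$. By the Cauchy--Schwarz inequality, each of the other $j-3$ points contributes at most
\[
N\sup_z\int_{G^+}\omega(y-z)^{2\beta'}dy\lesssim\varrho^{d-2\beta'} .
\]
The remaining points are handled by \eqref{eq:W}. The expectation of $B_G$ on this event is thus $O(p^2\varrho^{d+(j-3)(d-2\beta')})$. For $\beta\le1$, taking $j=4$ finishes the proof. For $\beta>1$, taking $j=5$ gives $O(p^2\varrho^{2d})$, since $d>4\beta'$.

\step3 It remains to consider $h\le H$ and $\beta>1$, when $G$ contains four points and $G^+$ contains no others. These points form a quadruple, and it is irregular if $G$ is unresolved. Let $a,b$ be a blocked pair and let $z,z'$ be the other two points. Fix $S$, and form $\mathcal W$ from $S\setminus\{z,z'\}$.

The points $z,z'$ are mutual nearest neighbours in $S$. By Lemma~\ref{lem:box}, the components of $x_a$ and $x_b$ orthogonal to $z'-z$ each lie in a set of $(d-1)$-dimensional volume $O(\ell^{d-1}\mathcal W)$. Also $\vartheta\le\bar\vartheta:=C\ell\mathcal W/h$.

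In the coordinates defined by $(z,z')$, these two points are at $0$ and $t=|z-z'|/h$. Since \eqref{eq:gap} fails for some split, one of the following holds, up to exchanging $a$ and $b$:
\[
|u_a+u_b-t|\vee|u_au_b|<\bar\vartheta,\qquad\text{or}\qquad |u_a-u_b-t|\vee|tu_b|<\bar\vartheta .
\]
In the first case $|u_a(t-u_a)|\lesssim\bar\vartheta$, so $u_a$ is within $O(\bar\vartheta/t)$ of $0$ or $t$. In both cases, therefore, $(u_a,u_b)$ lies in a set of area $O(\bar\vartheta^2/t)$.

It follows that $(x_a,x_b)$ lies in a set of volume $O(\ell^{2d}\mathcal W^4/t)$. Since $d\ge4\beta>4$, \eqref{eq:W} bounds the expected number of such configurations by
\[
CN^4\ell^{2d}\iint_{G\times G}\frac h{|z-z'|}\,dz\,dz'\lesssim p^2\varrho^{2d}. \qedhere
\]
\end{proof}

\subsection{Cancelling the jump}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}{\bf a} and {\bf b}]
Fix $\iota$ and drop it from the notation. We define the columns of $\mathsf C$ by the first of the following steps that applies to their cell. Unspecified columns are zero. Write $\mathsf R=\Pi\Psi-\Phi\mathsf C$.

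We begin with the \emph{minority rule}. It applies when $h\le H$ and one of the two labels occurs at most once in the cell of a jump atom. If label one occurs at most once, use no correction. Otherwise use the jump atom itself as the correction. It is a baseline atom multiplied by $\nu\Lambda^3h^{-\beta}\lesssim\Lambda^{-8}$. Either way, the column of $\mathsf R$ has at most one non-zero entry, of size at most $\nu$.

\step1 \emph{Cells meeting a regular quadruple $\mathcal Q$.} These cells contain no other points, and we treat them together. In this step $\Psi$, $\mathsf C$ and $\mathsf R$ denote their non-spare columns.

Let $F$ be the $N\times2$ matrix with rows $(1,u_a)$ on $\mathcal Q$ and zero rows elsewhere. Localising these two affine functions to $\mathcal Q$, at scales $h$ and $s_{\mathcal Q}$, gives matrices $\mathsf J$ and $\mathsf L$ with
\[
\Psi\mathsf J=\Phi\mathsf L=F,\qquad\|\mathsf J\|_1\lesssim1/\nu,\qquad\|\mathsf L\|_1\lesssim\Lambda^3s_{\mathcal Q}^{1-\beta}/h=\vartheta/\theta,
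\]
where the norms are entrywise. If the labels on $\mathcal Q$ do not split two and two, use the minority rule and set $\mathsf M=0$.

Otherwise let $a,a'$ have label one and $b,b'$ have label zero. For $e,e'\in\mathcal Q$, let $\mathsf K_{ee'}$ be a multiple of either $u_e+u_{e'}-u_b-u_{b'}$ or $u_eu_{e'}-u_bu_{b'}$. By \eqref{eq:gap}, we can arrange that
\[
\mathsf K=F\mathsf BF^\top,\qquad\mathsf K_{bb'}=0,\qquad\mathsf K_{aa'}=(\Psi\Psi^\top)_{aa'},
\]
for a symmetric $2\times2$ matrix $\mathsf B$ with $\|\mathsf B\|_1\lesssim\nu^2/\vartheta$. The identity
\[
\Pi\mathsf K+\mathsf K\Pi-\mathsf K=\Pi\mathsf K\Pi-(I-\Pi)\mathsf K(I-\Pi)
\]
shows that its left side agrees with $\Pi\Psi\Psi^\top\Pi$ off the diagonal. Take $\mathsf C=\mathsf L\mathsf B\mathsf J^\top$ and $\mathsf M=\mathsf B\mathsf J^\top\mathsf J\mathsf B-\mathsf B$. Then
\[
\mathsf R\mathsf R^\top=\bigl\{\Pi\Psi\Psi^\top\Pi-\Pi\mathsf K-\mathsf K\Pi+\mathsf K\bigr\}+F\mathsf MF^\top .
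\]
The term in braces is diagonal, with entries $O(\nu^2/\vartheta)=O(\nu)$. Since \eqref{eq:gap} forces $\vartheta\lesssim1$, we have $\|\mathsf M\|_1\le C_3\nu^2/\vartheta^2$ for a constant $C_3$.

For either pattern of labels, set the two spare columns of the first cell meeting $\mathcal Q$ equal to $\mathsf L(C_3\nu^2\vartheta^{-2}I-\mathsf M)^{1/2}$. The total contribution of $\mathcal Q$ is then a diagonal matrix plus $C_3\nu^2\vartheta^{-2}FF^\top$, and the latter does not depend on the labels. All corrections in this step have norm $O(\nu/\theta)=O(\Lambda^{-7})$.

\step2 \emph{Cells with at most three points, when $h\le H$.} Use the minority rule.

\step3 \emph{All other cells.} For each jump atom $\Psi_k$ of the cell $G$, use the correction $\sum_b\Psi_k(x_b)\phi_b$, summed over the free $b$ with label one. The column of $\mathsf R$ becomes $\Pi\Pi_*\Psi_k$. If $G$ is unresolved or $P_G=0$, stop here.

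Otherwise $B_G=0$, and $P_G\lesssim\Lambda$ by \eqref{eq:PB}. Extend the sum to the pinned $b\ne a$ with label one, using Lemma~\ref{lem:pivot}. The added terms have norm $O(\Lambda\nu/\theta)=O(\Lambda^{-6})$. The column of $\mathsf R$ is now supported on $a$. Its entry is $O(\nu+H^\beta)$, since baseline atoms are bounded by $H^\beta$. Summing the contributions from Steps 1 to 3 proves part {\bf a}.

\step4 The matrix $\mathsf C$ is a sum of pieces, each of norm $O(\Lambda^{-6})$. There is one piece for each pair of a free point and a cell in Step 3, one for each use of the minority rule or of Lemma~\ref{lem:pivot}, and one for each regular quadruple.

A baseline atom occurs in a piece only if its carrier contains one of the points involved. A carrier contains $O(\Lambda)$ points, and each point lies in $O(1)$ cells. So each row of $\mathsf C$ has norm $O(\Lambda^{-5})$.

Whether a piece is present, and its value, are determined by the observations within $O(H)$ of its free point, cell or quadruple. Only $O(\Lambda)$ points, non-empty cells and quadruples lie within $O(H)$ of any position. Hence two designs in $\Omega$ that differ in $k$ locations differ in $O(k\Lambda)$ pieces. Each piece contributes to at most four entries of $\mathsf D$. This proves part {\bf b}.
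\end{proof}

\end{document}
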